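\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ta}{\mathsf a}
\newcommand{\te}{\mathsf e}
\newcommand{\tk}{\mathsf k}
\newcommand{\tK}{\mathsf K}
\newcommand{\tL}{\mathsf L}
\newcommand{\tn}{\mathsf n}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\palg}{p_{\mathsf{alg}}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Law}{Law}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
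\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Blind denoising diffusion models on noisy data:\\ the cleanest or the noisiest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blind denoising diffusion models (BDDMs) generate samples with a denoiser that is never told the noise level. Their theory assumes that the training images lie on a set of low intrinsic dimension, and concludes that blindness costs little. We ask what a BDDM generates when the training images carry Gaussian noise of their own, at unknown levels that vary from image to image. A noise-conditioned model reproduces this noise. We prove that the unmodified blind sampler does not. For the training prior $\Pi_0(\sigma)\propto\sigma^{\alpha-3}$ and a small terminal noise level, its output has a phase transition at $\alpha=1$. If $\alpha>1$, it samples the \emph{clean} distribution, even when only a vanishing and unrepresentative fraction of the training images is nearly clean. If $\alpha<1$, almost every sample is as noisy as the \emph{noisiest} training images, even when those form a vanishing fraction. Both statements hold once the ambient dimension exceeds a fixed power of the intrinsic dimension of the clean data, up to logarithms. They persist under inverse-polynomial step sizes and training errors. The proof constructs an approximate Green's function for the sampler.
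\end{abstract}

\section{Introduction}

A denoising diffusion model learns to remove Gaussian noise from its training images, and then generates new images by denoising pure noise in small steps \citep{ho2020,song2021}. The network usually receives the noise level as a second input. A \emph{blind} denoiser $\widehat f:\R^d\to\R^d$ receives only the image. \citet{ks2021} turned such a denoiser into a sampler that needs no schedule:
\begin{equation}\label{eq:euler}
Y_{i+1}=Y_i+h\,\bigl(\widehat f(Y_i)-Y_i\bigr)+\sqrt{2\ta h}\;\widehat\sigma_i\,Z_i\,,
\qquad \widehat\sigma_i\coloneqq\|\widehat f(Y_i)-Y_i\|/\sqrt d\,.
\end{equation}
Here $h$ is the step size, $\ta$ is a constant diffusion coefficient, and the $Z_i$ are independent standard Gaussians. The iteration halts as soon as $\widehat\sigma_i\le\sigma_{\min}$.

\citet{kpcs2026} explained why blind samplers work. If the data have intrinsic dimension $\tk\ll d$, a single noisy image reveals its own noise level, and the blind model imitates the noise-conditioned one. Their assumption concerns the support of the training distribution at a scale far below the terminal noise level. Sensor noise destroys this structure. A collection of photographs is better described by
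\begin{equation}\label{eq:data}
\widetilde X=X+\tau Z'\,,\qquad X\sim p_X\,,\quad Z'\sim\cN(0,I)\,,
\end{equation}
where only the clean image $X$ is low-dimensional, and the level $\tau$ is unknown and differs between images. This suggests the following question.
\begin{center}
\emph{What does a BDDM generate when it is trained on \eqref{eq:data}?}
\end{center}

For a noise-conditioned model the answer is immediate: with exact scores it returns the law of $\widetilde X$, slightly smoothed. A blind denoiser is in a different position. It can still read the total noise level of its input, but it cannot tell how much of that noise was added during training and how much came with the image. The noisy images therefore give the sampler no reliable place to stop. We show that, depending on the training prior, it either passes all of them or stops at the first ones it meets.

\subsection*{Contributions}

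We analyze the standard training loss, the sampler \eqref{eq:euler}, and its halting rule, all without modification.

Our first result is that the sampler passes through the Gaussian smoothings of the \emph{clean} law $p_X$, whatever the distribution of $\tau$, provided that it gives a little mass to small levels (Theorem~\ref{thm:track}). The total variation error is $\widetilde O(\tk^2/d)$ for a bounded number of noise levels, and $\widetilde O(\tk^2/\sqrt d)$ in general. The law of $\tau$ may depend on the image, at an additional cost of $\widetilde O(\sqrt{\tk^3/d})$. The fraction of nearly clean images enters these bounds only through its logarithm.

Our main result identifies where the sampler halts (Theorem~\ref{thm:main}). For the prior $\Pi_0(\sigma)\propto\sigma^{\alpha-3}$ and a polynomially small terminal noise level, the output is close to $p_X$ when $\alpha>1$. When $\alpha<1$, it is close to $p_X$ corrupted at the largest level present in the data. Theorem~\ref{thm:disc} extends both conclusions to a learned denoiser in discrete time.

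Blindness therefore changes the distribution being sampled, and the change can be useful or harmful. Both cases occur among the priors in \citet{kpcs2026}: their experiments use $\alpha=2$ and $\alpha=5/2$, while their error analysis favors $\alpha=0$.

\subsubsection*{Notation}

We write $\gamma_{s^2}=\cN(0,s^2I)$ and $p_s=p_X*\gamma_{s^2}$, so that $p_s$ always refers to the clean law. The support of $p_X$ is $\cX$, and the \emph{level} of a point is $\lev(y)=\dist(y,\cX)/\sqrt d$. The total mass of a signed measure's variation is $\|\cdot\|_1$, and $\TV(p,q)=\frac12\|p-q\|_1$. The bounded Lipschitz distance at scale $\lambda$ is
\[
\mathsf D^{\lambda}_{\rm BL}(p,q)=\sup\{\E_pf-\E_qf:\ |f|\le1,\ f\text{ is }(1/\lambda)\text{-Lipschitz}\}\,,
\]
and $\mathsf D_{\rm BL}=\mathsf D^1_{\rm BL}$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and those denoted $C$, depend only on $\alpha$ and $\ta$. The notation $\widetilde O$ also hides powers of the logarithm $\tL$ in \eqref{eq:size}. A \emph{randomized stopping time} may use randomness that is independent of the process.

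\section{Preliminaries on blind denoisers and noisy data}

\subsection{Training}

Given $X=x$, the level $\tau$ in \eqref{eq:data} has a law $\Lambda_x$ on $[0,\bar\tau]$, and $Z'$ is independent of $(X,\tau)$. The learner observes only $\widetilde X$. The population loss is the usual one,
\begin{equation}\label{eq:loss}
\E\|\widetilde X-f(Y)\|^2\,,\qquad Y=\widetilde X+\sigma Z\,,
\end{equation}
with independent $Z\sim\cN(0,I)$ and $\sigma\sim\Pi_0$. As in \citet{kpcs2026}, the prior is a power law, $\Pi_0(\sigma)\propto\sigma^{\alpha-3}$ on $[\sigma_T,\sigma_0]$, with $\alpha\in\R$ fixed. We denote the minimizer of \eqref{eq:loss} by $f^\star$, its residual by $r^\star(y)=f^\star(y)-y$, and the total noise level by $\omega=\sqrt{\sigma^2+\tau^2}$. The excess risk of a denoiser is $\mathcal E(\widehat f)=\E\|\widehat f(Y)-f^\star(Y)\|^2$.

\subsection{Sampling}

Fix $\ta\in[0,1)$. With the optimal denoiser, the continuous-time form of \eqref{eq:euler} is
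\begin{equation}\label{eq:sde}
\mathrm dY_t=r^\star(Y_t)\dd t+\sqrt{2\ta}\;\widehat\sigma(Y_t)\dd B_t\,,\qquad
\widehat\sigma(y)=\|r^\star(y)\|/\sqrt d\,,\qquad Y_0\sim\gamma_{\sigma_{\max}^2}\,.
\end{equation}
The case $\ta=0$ is the deterministic sampler. The process halts at $H=\inf\{t:\widehat\sigma(Y_t)\le\sigma_{\min}\}$, and $\palg$ is the law of $Y_H$. If $H=\infty$, the output may be defined arbitrarily. We set
\[
\sigma_{\min}=20\,\sigma_T\,,\qquad \sigma_{\max}=\sigma_0/20\,,
\]
which keeps the sampler away from both ends of the training range.

\subsection{Related work}

\paragraph{Blind samplers.}
The closest work is \citet{kpcs2026}. For clean data and a prescribed sequence of diffusion coefficients, they bound the KL error due to blindness by $\widetilde O(\tk^3/d+\tk^5/d^2)$. Our Lemmas~\ref{lem:typical} and~\ref{lem:posterior}(a) adapt their covering argument, which in turn comes from \citet{chen2026}. \citet{shen2026} proves that their rate for estimating the noise level is minimax optimal up to logarithms. \citet{sun2025} and \citet{sahraee2026} study the removal of noise conditioning from standard samplers.

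Time-independent dynamics can also be exact when the data lie on a sufficiently thin set \citep{xu2022,christensen2025,lee2026}. In all of these works, the distribution to be sampled is the training distribution.

\paragraph{Flux arguments.}
Balancing a source against a sink underlies Poisson flows \citep{xu2022} and Beckmann transport \citep{lee2026}. \citet{zhou2026} use an approximate balance to mark a point on each trajectory of a deterministic blind flow, and they bound its total variation error by the $L^1$ defect. Lemma~\ref{lem:embed} is the analogous statement for diffusions, and a quantitative form of the embedding theorem of \citet{rost1971}. Our contribution at this step is the construction of a balance whose sink is a smoothing of the clean law, although the dynamics were trained on the noisy law.

\paragraph{Learning from noisy data.}
The shrinkage factor $\sigma^2/\omega^2$ in Proposition~\ref{prop:minimizer} is the basis of Noisier2Noise \citep{moran2020}. Ambient diffusion corrects for it using a known level $\tau$ \citep{daras2024a,daras2024b}, and \citet{kruse2026} treat other known noise laws. \citet{daras2025} handle images of unknown quality by annotating them with a classifier trained on labeled good and bad images. \citet{selfclean2026} corrects the data in a separate step before training. We do not propose a new method. We show that an existing one recovers the clean law without noise levels, labels, or a modified loss. We know of no earlier guarantee of this kind for a diffusion sampler.

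\section{Theoretical contributions}

The proofs of all statements in this section are in the appendix.

\subsection{The optimal blind denoiser on noisy data}\label{sec:optimal}

We begin by expressing the minimizer through the clean image.

\begin{proposition}\label{prop:minimizer}
The residual of the minimizer of \eqref{eq:loss} is
\[
r^\star(y)=\E\Bigl[\frac{\sigma^2}{\omega^2}\,(X-y)\Bigm|Y=y\Bigr]\,.
\]
If $\Lambda_x$ does not depend on $x$, then $r^\star(y)=\E[\sigma^2\,\nabla\log p_\omega(y)\mid Y=y]$.
\end{proposition}

In the second formula, only scores of the clean law appear. The noise in the data changes their weights and nothing else. The first formula shows that $r^\star$ is smooth and grows at most linearly when $\cX$ is bounded, so \eqref{eq:sde} has a unique global solution.

\subsection{The implicit noise schedule}

This subsection is heuristic, and the proofs use only the following definition. The \emph{gain} at level $s$ is
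\begin{equation}\label{eq:gain}
g_x(s)=\E\bigl[\sigma^2/\omega^2\bigm|X=x,\ \|Y-X\|=s\sqrt d\,\bigr]\in(0,1]\,.
\end{equation}
It is the share of the observed noise variance that the denoiser attributes to training. For clean data, $g\equiv1$.

Suppose that $g$ does not depend on $x$, that $Y_t\sim p_{s_t}$, and that $\omega$ can be read off from $Y_t$. Then
\[
r^\star\approx g(s_t)\,s_t^2\,\nabla\log p_{s_t}\,,\qquad \widehat\sigma\approx g(s_t)\,s_t\,.
\]
The Fokker--Planck calculation of \citet[Proposition~3.2]{kpcs2026} shows that this ansatz is consistent when
\[
\tfrac12\,\partial_t(s_t^2)=-\bigl(1-\ta\,g(s_t)\bigr)\,g(s_t)\,s_t^2\,.
\]
The right-hand side is always negative. Thus noise in the data should slow the sampler down without changing the laws through which it passes. It also makes $\widehat\sigma$ underestimate the true level, which may trigger the halting rule early.

\subsection{Error bound along the trajectory}\label{sec:track}

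\begin{definition}[Intrinsic dimension]
Let $\tk=1+\log N$, where $N$ is the least number of balls of radius $\sigma_T/\sqrt d$ that cover $\cX$.
\end{definition}

This is the definition of \citet{kpcs2026}, at a coarser scale and applied to the clean images only. Let $\pi_{\rm lo}=\inf_{x\in\cX}\Lambda_x([0,\sigma_T])$ be the guaranteed fraction of nearly clean images, and put
\begin{equation}\label{eq:size}
\tn=\frac{d\,\sigma_0}{\pi_{\rm lo}\,\sigma_T}\,,\qquad \tL=\log\tn\,,\qquad \tK=\tk+\tL\,.
\end{equation}
We make three assumptions.
\begin{description}
\item[(A1)] $\cX\subseteq B(0,\mathsf m)$, $\sigma_T\le\bar\tau$, and $\max\{\mathsf m,2\bar\tau,\sigma_{\min}\}\le\sigma_{\max}$.
\item[(A2)] $\pi_{\rm lo}>0$ and $d\ge C\,\tL\tK^2$, for a sufficiently large constant $C$.
\item[(A3)] For some $\kappa\in[0,1]$ and all $x,x'\in\cX$,
\[
\Lambda_x\le\exp\Bigl(\frac{\kappa\,\|x-x'\|}{\bar\tau\sqrt d}\Bigr)\,\Lambda_{x'}\,.
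\]
\end{description}
If the noise level is independent of the image, then (A3) holds with $\kappa=0$. In general, (A3) lets the noise law change by a constant factor when every pixel changes by $\bar\tau$. Nothing is assumed about the smoothness of $\Lambda_x$.

Let $\mathcal T$ be the common support of the $\Lambda_x$, and let $J\le\infty$ be its cardinality. All of our bounds are in terms of
\begin{equation}\label{eq:eps}
\eps_d=\frac{\mathsf m}{\sigma_{\max}}+\tL^3\,\frac{\tK^2\min\{J,\sqrt d\}}{d}+\kappa\,\tL^2\sqrt{\frac{\tK^3}{d}}\,.
\end{equation}
We also write $\te=A\sqrt{\tL/d}$ for the relative resolution of noise levels, where $A$ is a large constant that is fixed before the constant in (A2).

\begin{theorem}\label{thm:track}
Assume \textup{(A1)--(A3)}, and let $Y$ solve \eqref{eq:sde} without halting. For every $s\in[\sigma_{\min}/2,\sigma_{\max}]$, there is an almost surely finite randomized stopping time $\zeta$ such that
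\[
\TV\bigl(\Law(Y_\zeta),\,p_X*\gamma_{s^2}\bigr)\lesssim\eps_d\,.
\]
Moreover, with probability $1-O(\eps_d)$, we have $\lev(Y_t)>e^{-\te}s$ for all $t\le\zeta$.
\end{theorem}

The three terms of \eqref{eq:eps} come from initialization, blindness, and the dependence of the noise on the image. The theorem holds for every $\alpha$, and for levels $s$ far below that of almost every training image.

\subsection{Interpretation as a balance of flux}\label{sec:flux}

We now outline the proof of Theorem~\ref{thm:track}. A Girsanov comparison with a noise-conditioned process is poorly suited to this problem. The gain can change by a large factor over a relative window of width $d^{-1/2}$, which is the resolution at which a level can be estimated. In addition, the effective temperature $\ta g$ can be polynomially small, or zero.

Instead we use the fact that \eqref{eq:sde} is time-homogeneous. Its generator and the adjoint are
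\[
\cL=r^\star\cdot\nabla+\frac{\ta}{d}\,\|r^\star\|^2\Delta\,,\qquad
\cL^*\rho=\frac{\ta}{d}\,\Delta\bigl(\|r^\star\|^2\rho\bigr)-\nabla\cdot(\rho\,r^\star)\,.
\]
The \emph{occupation measure} up to $\zeta$ assigns to each set the expected time spent in it before $\zeta$. If the process starts with law $p$ and stops with law $q$, its occupation density solves $\cL^*\rho=q-p$. The next lemma is a stable converse.

\begin{lemma}\label{lem:embed}
Let $U$ be a bounded open set with $r^\star\ne0$ on its closure, and let $0\le\rho\in C_c^\infty(U)$. Let $p,q$ be probability measures with $\|\cL^*\rho-q+p\|_1<\eps$, let $Y_0\sim p$, and let $\lambda>0$. Then there is an almost surely finite randomized stopping time $\zeta$, no later than the first exit from $U$, such that $\TV(\Law(Y_\zeta),q)\le2\eps$. The occupation measure up to $\zeta$ has density at most $\rho+\lambda$.
\end{lemma}

It remains to find $\rho$. If $p_X$ is a point mass, the problem is radial and reduces to a first-order linear ODE. We solve this ODE approximately for each $x$, using the gain $g_x$, and average the resulting values of $\|r^\star\|^2\rho$ over $x\sim p_X$. This accounts for all of the roughness of the gain. What remains of the defect is a sum of covariances under the posterior of $X$. These are small because the plausible clean images are all at the same distance from $y$, up to a relative error $\tK/d\ll d^{-1/2}$.

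\begin{proposition}\label{prop:green}
Assume \textup{(A1)--(A3)}, and let $\sigma_{\min}/2\le s_-\le s_+\le\sigma_{\max}$. On the set $\cG$ of typical points \textup{(}Definition~\ref{def:typical}\textup{)}, the smooth positive function $\rho$ in \eqref{eq:rho} satisfies
\[
\int_{\cG}\bigl|\cL^*\rho-p_{s_-}+p_{s_+}\bigr|\lesssim\eps_d\,.
\]
\end{proposition}

\subsection{End-to-end sampling guarantees}\label{sec:main}

The sampler does not know the time $\zeta$. At typical points, $\widehat\sigma(y)$ is close to $s\,g_x(s)$ with $s=\lev(y)$. The sampler therefore halts at roughly the largest level at which $s\,g_x(s)$ falls to $\sigma_{\min}$. To locate this level, define the fraction of images near the top of the noise range,
\[
\pi_{\rm hi}=\inf_{x\in\cX}\Lambda_x\bigl([(1-d^{-1/2})\,\bar\tau,\ \bar\tau]\bigr)\,.
\]

\begin{lemma}\label{lem:gain}
Assume \textup{(A1)--(A3)}, and let $x\in\cX$ and $2\sigma_T\le s\le\sigma_0/2$.
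\begin{enumerate}
\item[(a)] If $s\ge2\sqrt d\,\sigma_T$, then
$\displaystyle s\,g_x(s)\gtrsim\frac{\sigma_T}{\tL\sqrt d}\Bigl(\frac{s}{\sqrt d\,\sigma_T}\Bigr)^{\min\{\alpha,2\}-1}$.
\item[(b)] If $\alpha<1$ and $\sigma_T\le\bar\tau/d$, then
$\displaystyle \bar\tau\,g_x(\bar\tau)\lesssim\frac{\tL\,\sigma_T}{\pi_{\rm hi}}\Bigl(\frac{\sigma_T}{\bar\tau}\Bigr)^{1-\max\{\alpha,0\}}$.
\item[(c)] If $s\ge e^{2\te}\bar\tau$, then $g_x(s)\ge\te/2$.
\end{enumerate}
\end{lemma}

We can now answer the question from the introduction.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A3)}, and let $\ta\in[0,1)$.
\begin{enumerate}
\item[(i)] \textup{(The cleanest.)} Let $\alpha>1$ and $\mathsf p=\max\{2,\alpha/(\alpha-1)\}$, and suppose that $\sigma_Td^{\mathsf p}\le\sigma_{\max}$. Then the sampler halts with probability $1-O(\eps_d)$, and
\[
\mathsf D_{\rm BL}(\palg,\,p_X)\lesssim\eps_d+\sigma_T\,d^{\mathsf p}\,.
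\]
\item[(ii)] \textup{(The noisiest.)} Let $\alpha<1$, and suppose that $(\sigma_T/\bar\tau)^{1-\max\{\alpha,0\}}\le\pi_{\rm hi}/d$. Then with probability $1-O(\eps_d)$, the sampler halts at a point whose level lies in $[\bar\tau,e^{2\te}\bar\tau]$. Moreover,
\[
\mathsf D^{\bar\tau\sqrt d}_{\rm BL}(\palg,\,p_X*\gamma_{\bar\tau^2})\lesssim\eps_d+(\tL/d)^{1/4}\,.
\]
\end{enumerate}
\end{theorem}

The scale $\bar\tau\sqrt d$ in (ii) is the norm of the noise. At this scale, $p_X$ and $p_X*\gamma_{\bar\tau^2}$ are a constant distance apart. The additional hypotheses of (i) and (ii) only ask that $\sigma_T$ be polynomially small, so both parts can apply to the same data with the same thresholds. The prior alone then decides which law is sampled.

\subsection{Discretization and training error}\label{sec:disc}

Theorem~\ref{thm:main} does not rely on the values of $f^\star$ in regions that training never visits. The occupation measure of the sampler is dominated by a polynomial multiple of the law of the training inputs. This gives the following extension.

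\begin{theorem}\label{thm:disc}
Let $\ta\in(0,1)$. Suppose that $\widehat f$ is $\tn^3$-Lipschitz on $B(0,\sigma_0\sqrt d)$, as $f^\star$ is. Suppose also that $\mathcal E(\widehat f)\le\sigma_T^2\,\tn^{-C}$ and $h\le\tn^{-C}$, for a sufficiently large constant $C$. Then both parts of Theorem~\ref{thm:main} hold for the iteration \eqref{eq:euler} started from $\gamma_{\sigma_{\max}^2}$. In either case, it halts within $O(\tn^4/h)$ steps with probability $1-O(\eps_d)$.
\end{theorem}

The excess risk here is that of the ordinary loss on the noisy data. Note that the required accuracy is polynomial in $\pi_{\rm lo}$. The logarithmic dependence on $\pi_{\rm lo}$ in \eqref{eq:eps} describes the bias of the optimal denoiser, and says nothing about the cost of learning it.

\subsection{On the choice of noise prior}

The threshold $\alpha=1$ has a simple explanation, which Lemma~\ref{lem:gain} makes precise. Suppose that the current level $s$ is the level of some training images. The input may then be one of those images with very little added noise, so the posterior of $\sigma$ resembles the prior truncated at a level proportional to $s$. For $0<\alpha<2$ this gives $\E[\sigma^2\mid Y]\approx s^\alpha\sigma_T^{2-\alpha}$, ignoring powers of $d$, and hence
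\[
\widehat\sigma\approx\sigma_T\,(s/\sigma_T)^{\alpha-1}\,.
\]
This is far above $\sigma_{\min}$ when $\alpha>1$, and far below it when $\alpha<1$. The location of the threshold uses the convention $\sigma_{\min}\asymp\sigma_T$, that the sampler stops near the bottom of the training range.

\citet[Section~3.7]{kpcs2026} show that $\alpha=0$ aligns the training loss with the sampling error on clean data. Theorem~\ref{thm:main}(ii) shows that this prior, combined with the halting rule, is very sensitive to noisy images. Priors with $\alpha>1$, including the log-uniform and uniform priors, remove the noise instead.

\section{Examples}

Take $\cX\subseteq[0,1]^d$, $\bar\tau=0.1$, $\sigma_{\max}=d^2$ and $\sigma_T=d^{-4}$, with $d$ large enough for (A2). Each example follows by substitution in Theorem~\ref{thm:main}. In each one, an exact noise-conditioned model reproduces the mixture of noise levels in the training data.

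\paragraph{A few clean images, or a few noisy ones.}
Let $\tau\in\{0,\bar\tau\}$ be independent of $X$. If $\alpha\ge2$ and a fraction $d^{-2}$ of the images is clean, then $\mathsf D_{\rm BL}(\palg,p_X)=\widetilde O(\tk^2/d)$. If $\tk\le d^{0.1}$, even a clean fraction of $\exp(-d^{0.1})$ gives error $O(d^{-1/2})$. In the other direction, let $\alpha=0$ and let a fraction $d^{-2}$ of the images be noisy. Then a generated sample has level at least $\bar\tau$ with probability $1-\widetilde O(\tk^2/d)$.

\paragraph{No clean images.}
Let $\tau$ be uniform on $[0,\bar\tau]$ and independent of $X$. The training distribution then has a positive density on all of $\R^d$. Nevertheless, for $\alpha\ge2$ we have $\mathsf D_{\rm BL}(\palg,p_X)=\widetilde O(\tk^2/\sqrt d)$.

\paragraph{Dark images are noisier.}
Let $\bar x$ be the mean pixel value of $x$. Suppose that $x$ is clean with probability $\pi(x)=(1+e^{5-10\bar x})^{-1}$, and has level $\bar\tau$ otherwise. This probability ranges from below $1\%$ to above $99\%$, and (A3) holds with $\kappa=1$. Discarding the noisy images would give the biased law proportional to $\pi(x)\,p_X(\mathrm dx)$. For $\alpha\ge2$, the blind sampler instead recovers $p_X$, with error $\widetilde O(\sqrt{\tk^3/d})$. Thus it does more than ignore the noisy images: it uses them to get the proportions right.

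\section{Conclusion}

A blind diffusion model trained on images of mixed noise levels does not reproduce the mixture. It follows the smoothings of the clean distribution, and the training prior determines whether it stops at the bottom or at the top of the noise range. We have not settled the boundary case $\alpha=1$, and we do not claim that the powers of $\tk$ in \eqref{eq:eps} or the polynomial bounds in Theorem~\ref{thm:disc} are optimal. The analysis is limited to isotropic Gaussian corruption. We have not tested the effect on trained networks at practical thresholds.

\newpage
\appendix

\section{Proofs for Section~\ref{sec:optimal}}

\subsection{Proof of Proposition~\ref{prop:minimizer}}

The minimizer is $f^\star(y)=\E[\widetilde X\mid Y=y]$, so $r^\star(y)=-\E[\sigma Z\mid Y=y]$. Given $(X,\tau,\sigma)$, the vector $Y-X=\tau Z'+\sigma Z$ is a sum of independent Gaussians. Hence $\E[\sigma Z\mid X,\tau,\sigma,Y]=(\sigma^2/\omega^2)(Y-X)$, which gives the first formula. If $X$ is independent of $\tau$, Tweedie's formula gives $\E[X-Y\mid\tau,\sigma,Y]=\omega^2\nabla\log p_\omega(Y)$, and the second follows. \qed

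\subsection{The denoiser in polar coordinates}

For $x\in\cX$ and $y\notin\cX$, write $R=R_x=\|y-x\|$ and $u_x=\log(R_x/\sqrt d)$. A \emph{profile} is a function $F(x,u)$, and a prime denotes $\partial_u$. We regard $R=\sqrt d\,e^u$ as a profile. Define
\[
[F](y)=\int\frac{F(x,u_x)}{|\mathbb S^{d-1}|\,R_x^d}\,p_X(\mathrm dx)\,,
\]
and define $[(y-x)F]$ by inserting the factor $y-x$ in the integrand. For $F>0$, let $\E_F$ and $\Cov_F$ refer to the probability measure proportional to $F(x,u_x)R_x^{-d}\,p_X(\mathrm dx)$, and let $m_F(y)=\E_F[x]$. Polar coordinates and differentiation give
\begin{gather}
\int[F]\dd y=\iint F(x,u)\dd u\;p_X(\mathrm dx)\qquad(F\ge0)\,,\label{eq:polar}\\
\nabla\cdot[(y-x)F]=[F']\,,\qquad \nabla[R^2F]=\bigl[(y-x)(F'-(d-2)F)\bigr]\,.\label{eq:calc}
\end{gather}

The density of $\log(\|Z\|/\sqrt d)$ is
\begin{equation}\label{eq:phi}
\varphi(v)=c_d\exp\bigl(-\tfrac d2\,(e^{2v}-1-2v)\bigr)\,,\qquad c_d\asymp\sqrt d\,.
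\end{equation}
Thus $p_s=[\varphi(\,\cdot-\log s)]$. Define the profiles
\[
P(x,u)=\E\bigl[\varphi(u-\log\omega)\bigm|X=x\bigr]\,,\qquad
Q(x,u)=\E\Bigl[\frac{\sigma^2}{\omega^2}\,\varphi(u-\log\omega)\Bigm|X=x\Bigr]\,,
\]
and $g=Q/P$. Then $g(x,\log s)$ is the gain \eqref{eq:gain}, and $[P]$ is the density of the training input $Y$. Proposition~\ref{prop:minimizer} reads
\begin{equation}\label{eq:residual}
r^\star=\frac{[Q]}{[P]}\;b\,,\qquad b\coloneqq m_Q-y\,.
\end{equation}

\section{Proofs for Sections~\ref{sec:track} and~\ref{sec:flux}}

From now on we assume (A1)--(A3). By scaling, we work in units in which $\sigma_T=1$, so that $\sigma_{\min}=20$ and $d\sigma_0\le\tn$. Put
\[
\mathcal I=[\log2,\ \log(\sigma_0/2)]\,,\qquad \delta=\tK/d\,,\qquad \eta=\tL\tK^2/d\,.
\]
The interval $\mathcal I$ has length at most $\tL$, and $\tn^{-1}\le\eps_d$. By (A2), the quantities $\delta$, $\eta$ and $\te$ are smaller than any constant we need.

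Fix $10\le s_-\le s_+\le\sigma_{\max}$. The profiles below can be rough only near
\[
\mathcal S=\bigl\{\tfrac12\log(1+\tau^2):\tau\in\mathcal T\bigr\}\cup\{\log s_-,\log s_+\}\,,
\]
and we measure their roughness by
\[
M(u)=1+\frac{\kappa}{\sqrt\delta}+\frac{\tL}{\dist(u,\mathcal S)+\sqrt{\tL/d}}\,.
\]
Since $\delta\le\sqrt{\tL/d}$ and $|\mathcal S|\le J+2$, we have
\begin{gather}
M\le3\sqrt{\tL d}\,,\qquad M(u')\le M(u)\,\bigl(1+|u-u'|/\delta\bigr)\,,\label{eq:M}\\
\int_{\mathcal I}M\dd u\lesssim\tL^2\min\{J,\sqrt d\}+\kappa\,\tL\sqrt{d/\tK}\le\eps_d/\eta\,.\label{eq:intM}
\end{gather}
We will often use that $\delta\le d\delta^2\le\eta$ and $M^2\delta^2\lesssim\eta$.

\subsection{Tame profiles and typical points}

The three lemmas in this subsection are proved in Appendix~\ref{app:tech}.

\begin{definition}
A positive profile $F$ is \emph{$n$-tame} if $\ell=\log F$ satisfies, for $x,x'\in\cX$ and $u\in\mathcal I$,
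\begin{gather*}
|\ell|\lesssim\tL\,,\qquad |\partial_u^j\ell|\lesssim M(u)^j\quad(1\le j\le n)\,,\\
|\partial_u^j\ell(x,u)-\partial_u^j\ell(x',u)|\lesssim M(u)^j\,\frac{\kappa\,\|x-x'\|}{e^u\sqrt d}\quad(0\le j\le n)\,.
\end{gather*}
We say \emph{tame} for $2$-tame.
\end{definition}

The profile $R$ is tame. Products and bounded real powers of $n$-tame profiles are $n$-tame, with uniform constants. The flux that we wish to realize is
\[
\chi(u)=\int_{\log s_-}^{\log s_+}\varphi(u-v)\dd v+\tn^{-20}\,,\qquad\text{for which}\qquad[\chi']=p_{s_-}-p_{s_+}\,.
\]

\begin{lemma}\label{lem:tame}
The profiles $P$, $Q$ and $\chi$ are $3$-tame.
\end{lemma}

\begin{definition}\label{def:typical}
A point $y$ is \emph{typical with center} $x_0\in\cX$ if $R_0=\|y-x_0\|$ satisfies $3<R_0/\sqrt d<\sigma_0/4$, if $p_X(B(x_0,2/\sqrt d))\ge e^{-A\tK}$, and if
\begin{equation}\label{eq:typical}
|\langle y-x_0,\,x-x_0\rangle|\le\tfrac14\,\|x-x_0\|^2+A\,\delta R_0^2\qquad\text{for all }x\in\cX\,.
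\end{equation}
Let $\cG$ be the interior of the set of typical points.
\end{definition}

\begin{lemma}\label{lem:typical}
Let $10\le s\le\sigma_{\max}$ and $Y\sim p_s$. With probability at least $1-\tn^{-20}$, every $y$ with $\|y-Y\|<1$ lies in $\cG$ and satisfies $|\log(\lev(y)/s)|<\te$.
\end{lemma}

At a typical point $y$ with center $x_0$, put
\[
u_0=u_{x_0}\,,\qquad M_0=M(u_0)\,,\qquad w_x=\delta+\|x-x_0\|^2/R_0^2\,.
\]
For a function $V$ on $\cX$, write $V=\cO(t)$ if $|V(x)|\lesssim t\,(w_x/\delta)^j$ for an absolute constant $j$. Say that $V$ has \emph{spread} $t$ if it is a constant plus $\cO(t)$.

\begin{lemma}\label{lem:posterior}
Let $y$ be typical with center $x_0$, and let $F,F_1$ be tame. Then $u_x\in\mathcal I$ and $R_x\ge R_0/2$ for all $x\in\cX$, and the following hold.
\begin{enumerate}
\item[(a)] If $V=\cO(t)$, then $\E_F|V|\lesssim t$. In particular, functions with spreads $t$ and $t'$ have covariance $O(tt')$. Also, $\E_FM(u_x)\asymp M_0$.
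\item[(b)] For $\ell=\log F$, the function $\ell(x,u_x)$ equals $\ell(x_0,u_0)+\cO(M_0\delta)$. The function $\ell'(x,u_x)$ is $\cO(M_0)$ and has spread $M_0^2\delta$.
\item[(c)] If $V$ has spread $t$, then $|\E_FV-\E_{F_1}V|\lesssim M_0\delta\,t$.
\item[(d)] For $x,x'\in\cX$, both $\langle x-y,x'-y\rangle/R_0^2$ and
\[
c(x,x')\coloneqq\langle x-y,x'-y\rangle/R_x^2
\]
equal $1+O(w_x+w_{x'})$.
\item[(e)] With $s=\lev(y)$, we have $\log s\in\mathcal I$ and $0.9\le\widehat\sigma(y)/(s\,g_{x_0}(s))\le1.1$. In particular, $\|r^\star(y)\|\ge\tn^{-2}$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:green}}

\paragraph{Step 1: the radial equation.}
Define
\[
\theta=\frac{g}{1-\ta\,(1-2/d)\,g}\,,\qquad \psi_0=\theta\chi\,,\qquad
\psi=\psi_0-\frac{\ta}{d}\,\theta\,\psi_0'\,,\qquad G=\frac{\psi}{g}\,.
\]
Since $g\le1$ and $\ta<1$, we have $\theta\asymp g$, and $\log\theta$ is a function of $\log g$ with bounded derivatives. Hence $\theta$ and $\psi_0$ are $3$-tame.

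Write $\psi=\psi_0(1-\beta)$, where $\beta=\frac{\ta}{d}\theta\,(\log\psi_0)'$. For $j\le2$, we have $|\partial_u^j\beta|\lesssim M^{j+1}/d$. The differences of these derivatives in $x$ obey the same bound multiplied by $\kappa\|x-x'\|/(e^u\sqrt d)$. As $M/d$ is small, it follows that $\psi$ and $G$ are positive and tame on $\cX\times\mathcal I$, with $G\asymp\chi$.

The choice of $\psi$ is made so that
\[
\Phi\coloneqq G+\frac{\ta}{d}\,\bigl(\psi'-(d-2)\psi\bigr)=\frac{\psi}{\theta}+\frac{\ta}{d}\,\psi'=\chi-\frac{\ta^2}{d^2}\,(\theta\psi_0')'\,.
\]
Therefore
\begin{equation}\label{eq:Phi}
|\Phi'-\chi'|\lesssim M^3\chi/d^2\lesssim\eta\,M\chi\,.
\end{equation}

\paragraph{Step 2: superposition.}
On $\cG$, define
\begin{equation}\label{eq:rho}
S=[R^2\psi]\,,\qquad \rho=S/\|r^\star\|^2\,.
\end{equation}
By \eqref{eq:calc}, $\frac{\ta}{d}\nabla S=[(y-x)\Phi]+[G]\,(m_G-y)$. Put $W=R^2g$, so that $R^2\psi=WG$ and $R^2Q=WP$. Then \eqref{eq:residual} gives
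\begin{equation}\label{eq:Gamma}
\rho\,r^\star=\Gamma\,[G]\,b\,,\qquad \Gamma=\Gamma_1\Gamma_2\,,\qquad
\Gamma_1=\frac{[WG]\,[P]}{[G]\,[WP]}\,,\qquad \Gamma_2=\frac{\E_QR^2}{\|b\|^2}\,.
\end{equation}
Since $\cL^*\rho=\nabla\cdot(\frac{\ta}{d}\nabla S-\rho\,r^\star)$, we obtain the exact identity
\begin{equation}\label{eq:identity}
\cL^*\rho=[\Phi']-\nabla\cdot\bigl([G]\,(m_Q-m_G)\bigr)-\nabla\cdot\bigl((\Gamma-1)\,[G]\,b\bigr)\,.
\end{equation}
Fix $y\in\cG$ with center $x_0$. We show that both divergences are $O(\eta M_0[G])$. In the next two steps, (a)--(d) refer to Lemma~\ref{lem:posterior}. For a tame $F$ with $\ell_F=\log F$, we use
\begin{equation}\label{eq:score}
\nabla_y\log\bigl(F(x,u_x)R_x^{-d}\bigr)=(d-\ell_F')\,(x-y)/R_x^2\,.
\end{equation}

\paragraph{Step 3: the first divergence.}
After division by $[G]$, it equals
\[
\langle\nabla\log[G],\,m_Q-m_G\rangle+\nabla\cdot m_Q-\nabla\cdot m_G\,.
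\]
By \eqref{eq:score}, $\langle\nabla\log[G],x'-y\rangle=\E_G[(d-\ell_G')\,c(\cdot,x')]$. By (a), (b) and (d), this function of $x'$ has spread $d\delta$. So (c) bounds the inner product above by $O(M_0d\delta^2)$.

Next, $\langle x-m_F,x-y\rangle/R_x^2=1-\E_Fc(x,\cdot)=\cO(\delta)$. Hence
\[
\nabla\cdot m_F=\E_F\Bigl[(d-\ell_F')\,\frac{\langle x-m_F,x-y\rangle}{R_x^2}\Bigr]
=d\,\bigl(1-(\E_F\otimes\E_F)\,c\bigr)+O(M_0\delta)\,.
\]
After $c$ is averaged in either variable, it has spread $\delta$ in the other. Applying (c) once in each variable gives $(\E_Q\otimes\E_Q)c-(\E_G\otimes\E_G)c=O(M_0\delta^2)$. Altogether,
\begin{equation}\label{eq:first}
\bigl|\nabla\cdot\bigl([G]\,(m_Q-m_G)\bigr)\bigr|\lesssim\eta\,M_0\,[G]\,.
\end{equation}
By \eqref{eq:calc}, (a) and (b), $\nabla\cdot([G](m_G-y))=-[G']=O(M_0[G])$. Adding \eqref{eq:first} gives
\begin{equation}\label{eq:divb}
|\nabla\cdot([G]\,b)|\lesssim M_0\,[G]\,.
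\end{equation}

\paragraph{Step 4: the second divergence.}
Write $\partial_b=b\cdot\nabla$. By \eqref{eq:divb}, it suffices to prove that
\begin{equation}\label{eq:Gammabounds}
|\Gamma-1|\lesssim\eta\,,\qquad |\partial_b\Gamma|\lesssim\eta\,M_0\,.
\end{equation}
Let $V_F(x)=(d-\ell_F')\,\E_Qc(x,\cdot)$ be the inner product of \eqref{eq:score} with $b$. Then $\partial_b\log[F]=\E_FV_F$. By (b) and (d), $V_F$ has spread $(d+M_0^2)\,\delta\lesssim\eta/\delta$.

Consider $\Gamma_1$ first. Interpolating in the exponent of $W$, and using (b) and (c),
\[
\log\Gamma_1=\int_0^1\bigl(\E_{W^tG}\log W-\E_{W^tP}\log W\bigr)\dd t=O(M_0^2\delta^2)=O(\eta)\,.
\]
Its derivative is
\[
\partial_b\log\Gamma_1=\E_{WG}V_{WG}-\E_GV_G-\E_{WP}V_{WP}+\E_PV_P\,.
\]
By (c), replacing each of the four expectations with $\E_P$ costs $O(\eta M_0)$. After this replacement the sum vanishes, because $V_{WG}-V_G=V_{WP}-V_P$.

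For $\Gamma_2$, write $\Gamma_2=1+\Sigma/\|b\|^2$ with $\Sigma=\E_Q\|x-m_Q\|^2$. We have $\|x-m_Q\|^2=\cO(\delta R_0^2)$. By (d), $\langle b,x-y\rangle=R_0^2\,(1+\cO(\delta))$. Hence $\Sigma\lesssim\delta R_0^2$ and $\|b\|^2=R_0^2\,(1+O(\delta))$. Differentiating and using (a),
\begin{align*}
\partial_b\Sigma&=\Cov_Q\bigl(\|x-m_Q\|^2,\,V_Q\bigr)=O(\eta R_0^2)\,,\\
\partial_b\|b\|^2&=2\Cov_Q\bigl(\langle b,x-y\rangle,\,V_Q\bigr)-2\,\|b\|^2=O(R_0^2)\,.
\end{align*}
Thus $\Gamma_2-1=O(\delta)$ and $\partial_b\Gamma_2=O(\eta)$, which proves \eqref{eq:Gammabounds}.

\paragraph{Step 5: integration.}
By (a), $M_0[G]\asymp[M\chi]$. Combining \eqref{eq:Phi} and \eqref{eq:identity} with Steps 3 and 4,
\[
|\cL^*\rho-p_{s_-}+p_{s_+}|\lesssim\eta\,[M\chi]\qquad\text{on }\cG\,.
\]
On $\cG$, every $u_x$ lies in $\mathcal I$, and $\chi\le2$. The proposition now follows from \eqref{eq:polar} and \eqref{eq:intM}. \qed

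\medskip
For later use, we record two consequences of \eqref{eq:rho}, \eqref{eq:Gamma} and \eqref{eq:Gammabounds}. On $\cG$,
\begin{equation}\label{eq:occupation}
\rho\,\|r^\star\|\lesssim[R\chi]\,,\qquad \rho\,\|r^\star\|^2\lesssim[R^2\chi]\,.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:embed}}

We may take $\lambda$ as small as we like. In this proof, the constants in $O(\lambda)$ may depend on everything else. Modify the coefficients of \eqref{eq:sde} outside a neighborhood of $\overline U$ so that they are smooth and compactly supported. This does not affect the process before it leaves $U$.

Let $\rho_\lambda=\rho+\lambda\gamma_1$, which is positive and at most $\rho+\lambda$. Choose a smooth killing rate $\mathsf c$, constant outside a compact set, such that
\[
\lambda\le\mathsf c-(\cL^*\rho_\lambda)_+/\rho_\lambda\le2\lambda\,.
\]
Then $\mu\coloneqq\mathsf c\rho_\lambda-\cL^*\rho_\lambda$ satisfies $0\le\mu\le(\cL^*\rho_\lambda)_-+2\lambda\rho_\lambda$.

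Let $T_t$ be the semigroup of the process killed at rate $\mathsf c$. For $f\in C_c^\infty$, the function $T_tf$ is smooth and solves the backward equation. Integration by parts gives
\[
\frac{\mathrm d}{\mathrm dt}\int\rho_\lambda\,T_tf=\int\rho_\lambda\,(\cL-\mathsf c)\,T_tf=-\int\mu\,T_tf\,.
\]
Since $|T_tf|\le e^{-\lambda t}\|f\|_\infty$, we conclude that $\int\rho_\lambda f=\int_0^\infty\!\int\mu\,T_tf\dd t$. In other words, the killed process started from the finite measure $\mu$ has occupation density $\rho_\lambda$. If $\mathcal K$ is the Markov kernel that takes the starting point to the point of killing, then $\mu\mathcal K=\mathsf c\rho_\lambda=\mu+\cL^*\rho_\lambda$.

Now let $Y_0\sim p$. With probability $\frac{\mathrm d(p\wedge\mu)}{\mathrm dp}(Y_0)$, run the process until it is killed. Otherwise, stop at time zero. The occupation density is at most $\rho_\lambda$. With $\mu_1=(\mu-p)_+$, the stopped law is
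\[
p-p\wedge\mu+(p\wedge\mu)\mathcal K=p+\cL^*\rho_\lambda+\mu_1-\mu_1\mathcal K\,.
\]
Because $(\cL^*\rho)_-\le p+|\cL^*\rho-q+p|$, we have $\|\mu_1\|_1\le\eps+O(\lambda)$. The stopped law is therefore within $\frac32\eps+O(\lambda)$ of $q$ in total variation.

Finally, take a smooth $f$ with values in $[0,1]$ that vanishes near the support of $\rho$ and equals $1$ outside $U$. By Dynkin's formula, the probability that the process is run and is outside $U$ at some time before it is killed is at most $\int f\mu+\int\rho_\lambda|\cL f|=O(\lambda)$. So we may also stop on leaving $U$, at an additional cost of $O(\lambda)$. \qed

\subsection{Proof of Theorem~\ref{thm:track}}

For an open set $U\subseteq\cG$, define
\[
U^-=\{y:\dist(y,U^{\mathsf c})\ge\tn^{-6}\}\,,\qquad \out(U)=\sup_{s_-\le s\le s_+}p_s(\R^d\setminus U^-)\,.
\]

\begin{corollary}\label{cor:stage}
Let $U\subseteq\cG$ be open and let $Y_0\sim p$. There is an almost surely finite randomized stopping time $\zeta$, no later than the first exit from $U$, whose occupation density is at most $2\rho$, and for which
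\[
\TV(\Law(Y_\zeta),p_{s_-})\lesssim\TV(p,p_{s_+})+\eps_d+\tn^{17}\,\out(U)\,.
\]
\end{corollary}

\begin{proof}
Convolve the indicator of $\{\dist(\cdot,U^{\mathsf c})\ge\tn^{-6}/2\}$ with a product mollifier supported in a cube of half-width $\tn^{-6}/(4\sqrt d)$. This gives $\xi\in C_c^\infty(U)$ with values in $[0,1]$ and equal to $1$ near $U^-$. It satisfies $\|\nabla\xi\|\lesssim\tn^7$ and $|\Delta\xi|\lesssim\tn^{14}$. We have
\[
\cL^*(\xi\rho)-\xi\,\cL^*\rho=\frac{\ta}{d}\,\bigl(2\,\nabla\xi\cdot\nabla S+S\,\Delta\xi\bigr)-\frac{S\;r^\star\cdot\nabla\xi}{\|r^\star\|^2}\,.
\]
On $\cG$, we have $S\lesssim\tn^2[\chi]$, $\|\nabla S\|\lesssim d\,S$ and $\|r^\star\|\ge\tn^{-2}$. The right-hand side is thus $O(\tn^{16}[\chi])$, and it vanishes outside $U\setminus U^-$. By the definition of $\chi$ and \eqref{eq:polar},
\[
\int_{U\setminus U^-}[\chi]\le\tL\,\bigl(\out(U)+\tn^{-20}\bigr)\,.
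\]
Also, $\int(1-\xi)\,|p_{s_-}-p_{s_+}|\le2\,\out(U)$. Proposition~\ref{prop:green} now gives
\[
\|\cL^*(\xi\rho)-p_{s_-}+p_{s_+}\|_1\lesssim\eps_d+\tn^{17}\,\out(U)\,.
\]
Apply Lemma~\ref{lem:embed} to $\xi\rho$ with $\lambda=\inf_{\cG}\rho$, which is positive because $\psi$ is tame and $\cG$ is bounded.
\end{proof}

To prove Theorem~\ref{thm:track}, take $s_-=s$, $s_+=\sigma_{\max}$ and $U=\{y\in\cG:\lev(y)>e^{-\te}s\}$. Lemma~\ref{lem:typical} gives $\out(U)\le\tn^{-20}$. By convexity and Pinsker's inequality, $\TV(\gamma_{\sigma_{\max}^2},p_{\sigma_{\max}})\le\mathsf m/\sigma_{\max}$. Corollary~\ref{cor:stage} yields the total variation bound. In particular, $Y_\zeta\in U$ with probability $1-O(\eps_d)$. On that event, the process has not left $U$ up to time $\zeta$. \qed

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:gain}}

The gain $g_x(s)$ is the mean of $\sigma^2/\omega^2$ under the probability measure
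\[
\mathbb Q(\mathrm d\tau,\mathrm d\sigma)=\frac{\varphi(\log(s/\omega))}{P(x,\log s)}\,\Lambda_x(\mathrm d\tau)\,\Pi_0(\mathrm d\sigma)\,.
\]
The bounds \eqref{eq:lower} and \eqref{eq:tail} in Appendix~\ref{app:tech} show that
\begin{equation}\label{eq:half}
\mathbb Q\bigl(|\log(\omega/s)|\le\te\bigr)\ge\tfrac12\,.
\end{equation}

(a) Put $\sigma_*=s/\sqrt d\ge2$, and consider
\[
\Omega_1=\{s/2\le\omega\le2s,\ \sigma<\sigma_*\}\,,\qquad \Omega_2=\{\omega\le3s,\ \sigma\ge\sigma_*\}\,.
\]
By \eqref{eq:half}, $\mathbb Q(\Omega_1)+\mathbb Q(\Omega_2)\ge\frac12$. Take $(\tau,\sigma)\in\Omega_1$, and replace $\sigma$ with any value in $[\sigma_*,2\sigma_*]$. The new pair lies in $\Omega_2$, and $\log\omega$ changes by $O(1/d)$. Since $|(\log\varphi)'|\lesssim d$ on bounded intervals, the factor $\varphi(\log(s/\omega))$ changes by at most a constant factor. Integrating over $\tau$ gives
\[
\mathbb Q(\Omega_2)\gtrsim\frac{\Pi_0([\sigma_*,2\sigma_*])}{\Pi_0([1,\sigma_*])}\;\mathbb Q(\Omega_1)
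\gtrsim\frac{\sigma_*^{\alpha-2}}{\tL\max\{1,\sigma_*^{\alpha-2}\}}\;\mathbb Q(\Omega_1)\,.
\]
Hence $\mathbb Q(\Omega_2)\gtrsim\tL^{-1}\sigma_*^{\min\{\alpha,2\}-2}$. On $\Omega_2$ we have $\sigma^2/\omega^2\ge1/(9d)$. Multiplying by $s=\sqrt d\,\sigma_*$ proves the claim.

(b) If $\tau\ge(1-d^{-1/2})\bar\tau$ and $\sigma\le2$, then $|\log(\bar\tau/\omega)|\lesssim d^{-1/2}$, so $\varphi(\log(\bar\tau/\omega))\gtrsim\sqrt d$. Since $\alpha<1$, we have $\Pi_0([1,2])\gtrsim1$. Therefore $P(x,\log\bar\tau)\gtrsim\pi_{\rm hi}\sqrt d$.

On the other hand, \eqref{eq:phi} gives $\sup_v(1+e^{2v})\,\varphi(v)\lesssim\sqrt d$. With $\alpha_+=\max\{\alpha,0\}$,
\[
Q(x,\log\bar\tau)\lesssim\sqrt d\;\E\min\{1,\sigma^2/\bar\tau^2\}\le\sqrt d\;\E(\sigma/\bar\tau)^{2-\alpha_+}\lesssim\sqrt d\;\tL\,\bar\tau^{\alpha_+-2}\,.
\]
The claim follows by division.

(c) On the event in \eqref{eq:half}, $\omega\ge e^{\te}\bar\tau$. So $\sigma^2/\omega^2=1-\tau^2/\omega^2\ge1-e^{-2\te}\ge\te$ there. \qed

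\subsection{Proof of Theorem~\ref{thm:main}}

Both parts use the same two-stage argument. Suppose that we have levels with
\[
10\le s_2\,,\qquad e^{\te}s_2\le s_*\le e^{-\te}s_1\,,\qquad s_1\le\sigma_{\max}\,,
\]
such that, for every $x\in\cX$,
\begin{equation}\label{eq:levels}
s\,g_x(s)\ge3\,\sigma_{\min}\quad\text{for all }s\in[e^{-\te}s_1,\sigma_0/2]\,,\qquad
s_*\,g_x(s_*)\le0.6\,\sigma_{\min}\,.
\end{equation}
By Lemma~\ref{lem:posterior}(e), a point $y\in\cG$ then satisfies
\begin{equation}\label{eq:margins}
\widehat\sigma(y)\ge2.7\,\sigma_{\min}\ \text{ if }\lev(y)\ge e^{-\te}s_1\,,\qquad
\widehat\sigma(y)\le0.66\,\sigma_{\min}\ \text{ if }\lev(y)=s_*\,.
\end{equation}

Apply Corollary~\ref{cor:stage} from $\sigma_{\max}$ down to $s_1$, in $U_1=\{y\in\cG:\lev(y)>e^{-\te}s_1\}$. This gives a time $\zeta_1$. By the strong Markov property, we may apply it again after $\zeta_1$, from $s_1$ down to $s_2$, in $U_2=\cG$. This gives a time $\zeta_2\ge\zeta_1$. We have $\TV(\Law(Y_{\zeta_i}),p_{s_i})\lesssim\eps_d$ for $i=1,2$. By Lemma~\ref{lem:typical}, the event
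\[
\Omega=\{Y_{\zeta_1}\in U_1,\ \ Y_{\zeta_2}\in U_2,\ \ \lev(Y_{\zeta_2})<s_*\}
\]
has probability $1-O(\eps_d)$.

On $\Omega$, the path stays in $U_1$ up to $\zeta_1$, so by \eqref{eq:margins} it does not halt during the first stage. It stays in $\cG$ up to $\zeta_2$, and by continuity it reaches the level $s_*$. By \eqref{eq:margins}, it halts no later than that. Thus, on $\Omega$,
\begin{equation}\label{eq:halts}
\zeta_1\le H\le\zeta_2\,,\qquad s_*\le\lev(Y_H)\le e^{-\te}s_1\,.
\end{equation}

The path moves little during the second stage. Let $\rho$ and $\chi$ belong to that stage. By \eqref{eq:occupation} and \eqref{eq:polar}, for $j=1,2$,
\[
\int_{\cG}\rho\,\|r^\star\|^j\lesssim d^{j/2}\int_{\mathcal I}e^{ju}\chi(u)\dd u\lesssim d^{j/2}\,(s_1^j-s_2^j)\,.
\]
The constant $\tn^{-20}$ in $\chi$ is negligible here because $s_1-s_2\ge\te$. Bound the drift by its length and the martingale by Doob's inequality. This gives
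\begin{equation}\label{eq:move}
\E\sup_{\zeta_1\le t\le\zeta_2}\|Y_t-Y_{\zeta_1}\|\lesssim\int_{\cG}\rho\,\|r^\star\|+\Bigl(\int_{\cG}\rho\,\|r^\star\|^2\Bigr)^{1/2}\lesssim\sqrt{d\,(s_1^2-s_2^2)}\,.
\end{equation}
Together with \eqref{eq:halts}, this shows that for every scale $\lambda>0$,
\begin{equation}\label{eq:BL}
\mathsf D^\lambda_{\rm BL}(\palg,p_{s_1})\lesssim\eps_d+\lambda^{-1}\sqrt{d\,(s_1^2-s_2^2)}\,.
\end{equation}
We also have $\mathsf D^\lambda_{\rm BL}(p_{s_1},p_s)\le|s_1-s|\sqrt d/\lambda$ for all $s\ge0$. It remains to choose the levels.

\emph{Part (i).} Take $s_2=10$, $s_*=12$ and $s_1=2d^{\mathsf p-1/2}$. The second condition in \eqref{eq:levels} holds because $g\le1$. For the first, note that $(\mathsf p-1)(\min\{\alpha,2\}-1)=1$. Lemma~\ref{lem:gain}(a) then gives $s\,g_x(s)\gtrsim\sqrt d/\tL$, which exceeds $3\sigma_{\min}$ by (A2). Hence $\mathsf D^\lambda_{\rm BL}(\palg,p_X)\lesssim\eps_d+d^{\mathsf p}/\lambda$. Returning to the original units gives the claim.

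\emph{Part (ii).} The hypothesis implies that $\bar\tau\ge d$. Take $s_2=e^{-\te}\bar\tau$, $s_*=\bar\tau$ and $s_1=e^{3\te}\bar\tau$. For $s\ge e^{2\te}\bar\tau$, Lemma~\ref{lem:gain}(c) gives $s\,g_x(s)\ge\sqrt d/2$. Lemma~\ref{lem:gain}(b) gives $s_*g_x(s_*)\lesssim\tL/d$. So \eqref{eq:levels} holds. The claims now follow from \eqref{eq:halts}, and from \eqref{eq:BL} with $\lambda=\bar\tau\sqrt d$, since $s_1^2-s_2^2\lesssim\te\,\bar\tau^2$. \qed

\section{Proofs for Section~\ref{sec:disc}}

\subsection{Proof of Theorem~\ref{thm:disc}}

Write $\widehat r=\widehat f-\mathrm{id}$ and $\mathcal E=\mathcal E(\widehat f)$. Exponents written $O(1)$ do not depend on the constant $C$ in the statement. Differentiating Proposition~\ref{prop:minimizer} gives
\[
\nabla r^\star(y)=-\E\Bigl[\frac{\sigma^2}{\omega^2}\Bigm|Y=y\Bigr]\,I+\Cov\Bigl(\frac{\sigma^2}{\omega^2}\,(X-y),\ \frac{X-y}{\omega^2}\Bigm|Y=y\Bigr)\,.
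\]
On the ball $B(0,\sigma_0\sqrt d)$, which contains $\cG$, this has operator norm at most $1+4\sigma_0^2d$. So $f^\star$ is indeed $\tn^3$-Lipschitz there.

\paragraph{Step 1: avoiding large errors.}
Let $\cG'=\{y\in\cG:\|\widehat r(y)-r^\star(y)\|<\tn^{-2}/4\}$. By the Lipschitz bounds, a point of $\cG$ within distance $\tn^{-6}$ of $\cG\setminus\cG'$ has $\|\widehat r-r^\star\|\ge\tn^{-2}/8$. Since $P$ is tame, on $\cG$ we have
\begin{equation}\label{eq:dominate}
p_s\le\tn^{O(1)}\,[P]\,,\qquad \rho\,\|r^\star\|^2\le\tn^{O(1)}\,[P]\,.
\end{equation}
Recall that $\mathcal E=\int\|\widehat r-r^\star\|^2\,[P]$. By Markov's inequality, intersecting an open set $U\subseteq\cG$ with $\cG'$ increases $\out(U)$ by at most $\tn^{O(1)}\mathcal E\le\tn^{-20}$. We may therefore run the construction of Appendix~\ref{app:main} with $U_1\cap\cG'$ and $U_2\cap\cG'$, and all of its bounds still hold.

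\paragraph{Step 2: a common clock.}
The two samplers have different diffusion coefficients, so we change time before comparing them. Let $\iota(z)=z/\|z\|^2$. In the clock $v(t)=\frac{2\ta}{d}\int_0^t\|r^\star(Y_{t'})\|^2\dd t'$, the process \eqref{eq:sde} becomes
\begin{equation}\label{eq:clock}
\mathrm d\widetilde Y_v=\frac{d}{2\ta}\;\iota\bigl(r^\star(\widetilde Y_v)\bigr)\dd v+\mathrm d\widetilde B_v\,,\qquad v\le v(\zeta_2)\,.
\end{equation}
For any continuous path, define a grid by $v_0=0$ and $v_{i+1}=v_i+\frac{2\ta h}{d}\,\|\widehat r(\widetilde Y_{v_i})\|^2$. Let $\widehat H$ be the first grid time at which $\|\widehat r\|\le\sigma_{\min}\sqrt d$, and let $v_-$ be the last grid time that is at most $v$. Before $\widehat H$, the grid spacing is at least $2\ta h\sigma_{\min}^2$.

If $r^\star(\widetilde Y_v)$ in \eqref{eq:clock} is replaced with $\widehat r(\widetilde Y_{v_-})$, then the values of the solution on the grid are exactly the iterates \eqref{eq:euler}, and $\widetilde Y_{\widehat H}$ is their output. We first evaluate $\widehat H$ on the solution of \eqref{eq:clock} itself, and then change the drift.

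\paragraph{Step 3: the discrete rule on the continuous path.}
By \eqref{eq:occupation}, $\E\,v(\zeta_2)\lesssim\sigma_0^2$. So $v(\zeta_2)\le\tn^4$ with probability $1-O(\tn^{-2})$. In $\cG'$, the grid spacing is at most $\tn^2h$, and the drift in \eqref{eq:clock} is $O(\tn^3)$. Gaussian tail bounds and a union bound show that, with probability at least $1-\tn^{-1}$,
\begin{equation}\label{eq:modulus}
\|\widetilde Y_v-\widetilde Y_{v'}\|<h^{1/3}\qquad\text{whenever }|v-v'|\le\tn^2h\text{ and }v,v'\le v(\zeta_2)\wedge\tn^4\,.
\end{equation}
Let $\vartheta$ be the minimum of $v(\zeta_2)$, $\tn^4$, $\widehat H$, and the first time at which \eqref{eq:modulus} fails. Up to $\vartheta$, the path lies in $\overline{\cG'}$ (unless $\vartheta=0$), and
\begin{equation}\label{eq:close}
\|\widehat r(\widetilde Y_{v_-})-r^\star(\widetilde Y_v)\|\le\|(\widehat r-r^\star)(\widetilde Y_v)\|+2\,\tn^3h^{1/3}\le\tfrac12\,\|r^\star(\widetilde Y_v)\|\,.
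\end{equation}
The margins in \eqref{eq:margins} tolerate this error, since $2.7/2>1$ and $0.66\cdot3/2<1$. Thus the discrete rule does not fire at levels above $e^{-\te}s_1$, and it fires no later than the first visit to the level $s_*$. Consequently, with probability $1-O(\eps_d)$, we have $\widehat H=\vartheta$, and \eqref{eq:halts} holds with the time corresponding to $\widehat H$ in place of $H$. The bound \eqref{eq:move} is unchanged.

\paragraph{Step 4: changing the drift.}
We have $\|\iota(z)-\iota(z')\|=\|z-z'\|/(\|z\|\,\|z'\|)$. By \eqref{eq:close}, the difference of the two drifts is bounded up to the bounded time $\vartheta$. Girsanov's theorem therefore gives a new probability measure under which the path agrees with the interpolated iteration \eqref{eq:euler} up to $\vartheta$. By \eqref{eq:close} and \eqref{eq:dominate}, the KL divergence of the original measure from the new one is at most
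\[
\tn^{O(1)}\,\E\int_0^\vartheta\|\widehat r(\widetilde Y_{v_-})-r^\star(\widetilde Y_v)\|^2\dd v\le\tn^{O(1)}\,(\mathcal E+h^{2/3})\le\tn^{-2}\,.
\]
By Pinsker's inequality, the two measures are within $\tn^{-1}$ in total variation. Hence the output of \eqref{eq:euler} is within $O(\eps_d)$ in total variation of the point $\widetilde Y_{\widehat H}$ from Step 3, which satisfies the conclusions of Theorem~\ref{thm:main}. Finally, $\widehat H\le\tn^4$ and the lower bound on the grid spacing give $O(\tn^4/h)$ steps. \qed

\section{Technical results}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:tame}}

For $F\in\{P,Q\}$, write $F(x,\cdot)=\int F_\tau\,\Lambda_x(\mathrm d\tau)$ with $F_\tau=\varphi*\nu_\tau$. The substitution $v=\log\omega$ gives
\[
\nu_\tau(v)=c_\alpha\,e^{(\alpha-2)v}\,(1-\tau^2e^{-2v})^{q}\qquad\text{for }\ \tfrac12\log(1+\tau^2)\le v\le\tfrac12\log(\sigma_0^2+\tau^2)\,,
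\]
and $\nu_\tau=0$ elsewhere. Here $c_\alpha$ is the normalizing constant of $\Pi_0$, and $q=\alpha/2-2$ for $P$, while $q=\alpha/2-1$ for $Q$. In both cases $\int\nu_\tau\le1$.

\paragraph{Size.}
If $\tau\le1$ and $u\in\mathcal I$, then $\nu_\tau\ge\tn^{-O(1)}$ on $[u-0.1,u+0.1]$. Since $\Lambda_x([0,1])\ge\pi_{\rm lo}\ge\tn^{-1}$,
\begin{equation}\label{eq:lower}
\tn^{-C_1}\le F\lesssim\sqrt d\qquad\text{on }\cX\times\mathcal I\,,
\end{equation}
where $C_1$ depends only on $\alpha$.

Let $C_2$ be a constant much larger than $C_1$. By \eqref{eq:phi}, we can choose $A$ so that, for $0\le j\le3$,
\begin{equation}\label{eq:tail}
|\varphi^{(j)}(v)|\lesssim(\tL d)^{j/2}\,\varphi(v)\ \ \text{ if }|v|\le\te\,,\qquad
|\varphi^{(j)}(v)|\le\tn^{-C_2-2}\ \ \text{ if }|v|\ge\te\,.
\end{equation}
With a smooth cutoff, split $\varphi=\varphi_1+\varphi_2$ into nonnegative parts, so that $\varphi_1$ is supported in $[-2\te,2\te]$ and $|\varphi_2^{(j)}|\lesssim\tn^{-C_2}$ for $j\le3$.

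\paragraph{Derivatives in $u$.}
We claim that for $\tau\in\mathcal T$, $u\in\mathcal I$ and $j\le3$,
\begin{equation}\label{eq:Ftau}
|F_\tau^{(j)}(u)|\lesssim M(u)^j\,F_\tau(u)+\tn^{-C_2}\,.
\end{equation}
If $\dist(u,\mathcal S)\le4\te$, then $M(u)\gtrsim\sqrt{\tL d}$. In this case, differentiate $\varphi$ and apply \eqref{eq:tail}.

Otherwise, consider the window $[u-2\te,u+2\te]$. There $\nu_\tau$ is either identically zero, or smooth with $v-\log\tau\ge\dist(u,\mathcal S)/2$. In the latter case,
\[
|\nu_\tau^{(j)}(v)|\lesssim\Bigl(1+\frac1{v-\log\tau}\Bigr)^j\,\nu_\tau(v)\lesssim M(u)^j\,\nu_\tau(v)\,.
\]
Differentiate $\nu_\tau$ in $\varphi_1*\nu_\tau$, and differentiate $\varphi_2$ in $\varphi_2*\nu_\tau$. This proves \eqref{eq:Ftau}.

Integrating over $\tau$ and using \eqref{eq:lower} gives $|\partial_u^jF|\lesssim M^jF$. The derivatives of $\log F$ are polynomials in the ratios $\partial_u^jF/F$, so $|\partial_u^j\log F|\lesssim M^j$.

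The same argument applies to $\chi$, with the indicator of $[\log s_-,\log s_+]$ in place of $\nu_\tau$, and with $\chi\ge\tn^{-20}$ in place of \eqref{eq:lower}. Since $\chi$ does not depend on $x$, it is $3$-tame.

\paragraph{Dependence on $x$.}
Put $\varrho=\kappa\|x-x'\|/(e^u\sqrt d)$ and $t=\varrho\,e^u/\bar\tau$. By (A3), $e^{-t}\Lambda_x\le\Lambda_{x'}\le e^t\Lambda_x$. It suffices to show that $F(x,u)\asymp F(x',u)$ and
\begin{equation}\label{eq:xdiff}
|\partial_u^jF(x,u)-\partial_u^jF(x',u)|\lesssim\varrho\,M(u)^j\,F(x,u)\qquad(0\le j\le3)\,,
\end{equation}
or else to bound the differences of $\partial_u^j\log F$ directly.

Suppose first that $e^u\le4\bar\tau$, so that $t\le4\varrho$. Then $|\log F(x,u)-\log F(x',u)|\le4\varrho$. If $\varrho\ge1$, the bounds for $j\ge1$ follow from $|\partial_u^j\log F|\lesssim M^j$. If $\varrho\le1$, then $|\Lambda_x-\Lambda_{x'}|\lesssim\varrho\,\Lambda_x$, and \eqref{eq:xdiff} follows from \eqref{eq:Ftau}.

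Suppose now that $e^u>4\bar\tau$. For every $\tau\le\bar\tau$, the window $[u-2\te,u+2\te]$ lies inside the support of $\nu_\tau$, and $\tau^2e^{-2v}\le1/8$ on it. Hence, on this window,
\[
\nu_\tau\asymp\nu_0(u)\,,\qquad |\nu_\tau^{(j)}-\nu_0^{(j)}|\lesssim\bar\tau^2e^{-2u}\,\nu_0(u)\,.
\]
The contribution of $\varphi_2$ is negligible, because $\bar\tau^2e^{-2u}\nu_0(u)\ge\tn^{-O(1)}$ and $C_2$ is large. Therefore $F_\tau(u)\asymp\nu_0(u)$ and $|F_\tau^{(j)}(u)-F_0^{(j)}(u)|\lesssim\bar\tau^2e^{-2u}\nu_0(u)$. The signed measure $\Lambda_x-\Lambda_{x'}$ has total mass zero, and $\|\Lambda_x-\Lambda_{x'}\|_1\le2t$. Since $t\,\bar\tau^2e^{-2u}\le\varrho$, integrating against it gives \eqref{eq:xdiff}. \qed

\subsection{Proof of Lemma~\ref{lem:typical}}

Write $Y=X+sZ$. Cover $\cX$ with at most $e^{\tk}$ balls $B(z_i,1/\sqrt d)$. Each of the following events has probability at least $1-\tn^{-21}$:
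\begin{itemize}
\item $X$ lies in a covering ball of mass at least $e^{-\tk}\tn^{-21}$;
\item $|\log(\|Z\|/\sqrt d)|\le\te/2$;
\item $|\langle Z,z_i-X\rangle|\le10\sqrt{\tK}\,\|z_i-X\|$ for all $i$.
\end{itemize}
The first follows by summing the masses of the lighter balls. The other two follow from Gaussian tail bounds, and a union bound conditional on $X$.

Suppose that all three occur, let $\|y-Y\|<1$, and take $x_0=X$. The first event gives the mass condition in Definition~\ref{def:typical}. The second gives $|\log(R_0/(s\sqrt d))|\le2\te/3$, and hence the condition on $R_0$. For $x\in\cX$, choose $z_i$ within distance $1/\sqrt d$ of $x$. Then
\begin{align*}
|\langle y-x_0,x-x_0\rangle|
&\le10\,s\sqrt{\tK}\,\bigl(\|x-x_0\|+d^{-1/2}\bigr)+s\,\|Z\|\,d^{-1/2}+\|x-x_0\|\\
&\le\tfrac14\,\|x-x_0\|^2+150\,\tK s^2\,.
\end{align*}
Since $\tK s^2\le2\,\delta R_0^2$, this is \eqref{eq:typical}. So every point of the open ball is typical, and the ball lies in $\cG$. Finally, \eqref{eq:radii} below gives $\lev(y)=(1+O(\delta))\,R_0/\sqrt d$, and $\delta$ is much smaller than $\te$. \qed

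\subsection{Proof of Lemma~\ref{lem:posterior}}

Put $z=\|x-x_0\|/R_0$. Expanding $R_x^2$ and using \eqref{eq:typical},
\begin{equation}\label{eq:radii}
1+\tfrac12\,z^2-2A\delta\le R_x^2/R_0^2\le1+\tfrac32\,z^2+2A\delta\,.
\end{equation}
Hence $R_x\ge(1-2A\delta)R_0$ and $|u_x-u_0|\lesssim w_x$. Since also $R_x\le R_0+2\mathsf m$, we have $u_x\in\mathcal I$.

(a) We show that $\E_Fw_x^j\lesssim\delta^j$ for each fixed $j$. Use the weights $F(x,u_x)\,(R_0/R_x)^d$. Tameness gives $|\log F|\lesssim\tK$. On $B(x_0,2/\sqrt d)$ we have $z\le1/d$, so by \eqref{eq:radii} the total weight is at least $e^{-C\tK}$.

Let $C_3\ge8A$. On the set $z^2\ge C_3\delta$, we have $R_x^2/R_0^2\ge1+z^2/4$ and $w_x\le8\,(1+z^2/4)$. The contribution of this set to $\E_Fw_x^j$ is therefore at most
\[
e^{C\tK}\,8^j\,(1+C_3\delta/4)^{j-d/2}\,.
\]
Because $d\delta=\tK\ge\log d$, this is at most $\delta^j$ when $C_3$ is a large enough constant. On the complement, $w_x\lesssim\delta$. This proves the first two claims.

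By \eqref{eq:M}, the ratio $M(u_x)/M_0$ and its reciprocal are both $\cO(1)$. The last claim follows, using Jensen's inequality for the lower bound.

(b) Move from $(x_0,u_0)$ to $(x,u_0)$, and then to $(x,u_x)$. For $j\in\{0,1\}$, the first move changes $\partial_u^j\ell$ by $O(M_0^j\kappa z)$. This is $\cO(M_0^{j+1}\delta)$, because $z=\cO(\sqrt\delta)$ and $\kappa\le M_0\sqrt\delta$. The second move has length $\cO(\delta)$, and $M=\cO(M_0)$ along it by \eqref{eq:M}. So it also changes $\partial_u^j\ell$ by $\cO(M_0^{j+1}\delta)$. Finally, $|\ell'(x,u_x)|\lesssim M(u_x)=\cO(M_0)$.

(c) The profiles $F^\lambda F_1^{1-\lambda}$, for $0\le\lambda\le1$, are uniformly tame. By (a) and (b),
\[
\E_FV-\E_{F_1}V=\int_0^1\Cov_{F^\lambda F_1^{1-\lambda}}\bigl(V,\ \log F-\log F_1\bigr)\dd\lambda=O(M_0\delta\,t)\,.
\]

(d) Expand
\[
\langle x-y,x'-y\rangle=R_0^2-\langle y-x_0,x-x_0\rangle-\langle y-x_0,x'-x_0\rangle+\langle x-x_0,x'-x_0\rangle
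\]
and apply \eqref{eq:typical}. For $c(x,x')$, use also that $R_0^2/R_x^2$ is bounded and equals $1+O(w_x)$, by \eqref{eq:radii}.

(e) By (a) and (d), $\|b\|=(1+O(\delta))\,R_0$. By (a) and (b),
\[
\log\frac{[Q]}{[P]}=\int_0^1\E_{g^\lambda P}\log g\dd\lambda=\log g(x_0,u_0)+O(M_0\delta)\,.
\]
By \eqref{eq:radii}, $\log s=\min_xu_x=u_0+O(\delta)$, and this lies in $\mathcal I$. Hence $\log g_{x_0}(s)=\log g(x_0,u_0)+O(M_0\delta)$. Since $M_0\delta\lesssim\sqrt\eta$ is small, the two-sided bound follows from \eqref{eq:residual}. Lastly, $g\ge1/(1+\bar\tau^2)\ge\sigma_0^{-2}$ and $s\ge2$, which gives $\|r^\star(y)\|\ge\tn^{-2}$. \qed

\end{document}
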